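\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip With General Drone Mobility:\\ The Dual Bottleneck on Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a drone that delivers source updates to $n$ gossiping nodes. For isolated fully-connected cells and fully-connected drone mobility, Srivastava and Ulukus found a dual bottleneck: the slower of mobility and dissemination sets the version age. We prove a form of this law for every Poisson gossip network with reciprocal (symmetric) link rates and every stationary trajectory independent of the gossip, when the drone may schedule its transmissions subject to an average rate. Up to absolute constants, the optimal age equals the age with unlimited dissemination plus the optimal age with unlimited mobility. This holds for the largest mean age of a node and, among schedules that do not observe the gossip, for the mean age of the stalest node. An online rule attains these bounds, and gives corresponding tail bounds at any prescribed small failure probability. For finite irreducible Markov mobility, Poisson transmissions at state-dependent rates attain the first bound. If the whole system is also node-transitive, then a drone transmitting at a constant rate obeys the law for the mean age of each node. Examples show that the law fails by polynomial factors without reciprocity, for the network-average age, and for a constant-rate drone without transitivity.
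\end{abstract}

\section{Introduction}

Drones can bring time-sensitive information to sensor fields and disaster areas that have no fixed infrastructure. Two resources limit such a service. The drone can be near only a few nodes at a time, and it can afford only a limited number of transmissions.

Gossip eases both limits, since one delivery may refresh many nodes. It also couples them. Whether a place is worth visiting depends on whether the drone can afford to transmit there, and whether a transmission is worthwhile depends on what gossip will bring from other places. It is therefore not clear that enough speed and enough bandwidth, each judged with the other unlimited, are enough together.

Freshness is commonly measured by the age of information \cite{kaul} or by the version age \cite{yates}, which counts how many versions a node lags behind the source. Age-optimal trajectories without gossip are studied in \cite{tripathi}. Recent learning-based designs, also without gossip, place trajectory and scheduling in separate layers \cite{gao}.

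The version age of gossip was analyzed with stochastic hybrid systems in \cite{yates}. Later works treat clusters \cite{buyukates} and mobile nodes \cite{mobility,hasan}, and \cite{mitra} learns source rates that protect the worst node; see \cite{survey} for a survey. Maranzatto and Michelen \cite{mm} expressed the age in any network as a first passage time. In these works, the source's access to the network does not depend on a trajectory. The closest work to ours is that of Srivastava and Ulukus \cite{su}, where a drone moves among $f(n)$ isolated fully-connected cells at rate $\lambda_m$ and transmits at rate $\lambda_d$. For fully-connected mobility, they showed that the smaller of the two rates governs the version age. They left other mobility patterns open, because the variance of the service gaps obstructs their analysis.

In this work, we show that the dual bottleneck holds for all networks in which $i$ gossips to $j$ at the same rate as $j$ gossips to $i$. Links may cross cell boundaries, and the trajectory may be any stationary process independent of the gossip. The drone decides when to transmit, and to which node in range, at average rate at most $\lambda_d$. Let $M$ be the age under the given trajectory with unlimited dissemination, and let $B$ be the optimal age at rate $\lambda_d$ with all nodes always in range. In Section~\ref{sec:general}, we prove that
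\begin{align}\label{eq:law}
\max\{M,B\}\;\le\;\text{optimal age}\;\le\;\big(\sqrt{M}+48\sqrt{B}\big)^2 .
\end{align}
Here, age means either the largest mean age of a node or the mean age of the stalest node, and both optima are over schedules that do not observe the gossip. The constant does not depend on the size, degrees or rates of the network. We derive \eqref{eq:law} from a tail bound that needs no moment condition on the mobility. In Section~\ref{sec:markov}, we extend the law for the largest mean age to schedules that observe the gossip, and show that memoryless transmissions attain it under Markov mobility. For node-transitive systems, this yields the law for the unscheduled drone of \cite{su}, on any reciprocal gossip topology. Section~\ref{sec:remarks} gives applications and counterexamples.

Our transmission rule is modeled on the greedy threshold method for the $k$-center problem \cite{hs}, which was adapted to graphs with random edges in \cite{uncertain}. There, each node is judged by its connection to a single center. In gossip, a node may be reached almost certainly although each single transmission is unlikely to reach it, and we must also control all nodes at once. Our main tool for this is a packing inequality for first passage percolation (Lemma~\ref{lem:packing}). The memoryless result combines Kac's return time identity \cite{kac}, a case of which is \cite[Lemma~2]{su}, with a fixed point argument.

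\section{System Model and the Version Age Metric}\label{sec:model}

The nodes form the set $\cN=\{1,\ldots,n\}$. Node $i$ pushes its packet to node $j$ at the points of a Poisson clock of rate $\lambda_{ij}\ge0$, and $j$ keeps the newer version. The clocks are independent and run for all $t\in\mathbb{R}$. We assume that the network is \emph{reciprocal}, i.e., $\lambda_{ij}=\lambda_{ji}$. It need not be connected. This includes the cells of \cite{su}, push gossip on every regular graph, and push-pull gossip \cite{pushpull} with a common push and pull rate on every undirected graph.

Mobility is described by the \emph{coverage process} $V(t)\subseteq\cN$, the set of nodes in range at time $t$. It is stationary and independent of the clocks, and the times at which any given node is in range form a locally finite union of closed intervals. In \cite{su}, $V(t)$ is the cell that contains the drone. For several drones sharing one source feed and one transmission budget, it is the union of their ranges.

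A \emph{policy} is a point process of transmissions $(s,w)$ with $w\in V(s)$; we say that $w$ is served at time $s$. It is jointly stationary with $V$ and the clocks, and it has at most $\lambda_d>0$ transmissions per unit time on average. Transmissions are instantaneous and are forwarded only by later pushes. For every $s$, the clocks after $s$ are independent of the joint collection of $V$, the clocks up to $s$, and the transmissions up to $s$. Thus, a policy may observe the whole gossip history. It is \emph{blind} if $V$ and the transmissions are jointly independent of the clocks.

Let $A_v$ be the least $a\ge0$ such that a transmission at time $-a$ leads to $v$ by time $0$ through a possibly empty chain of pushes. We set $\min\emptyset=\infty$, and $A_U=\max_{v\in U}A_v$ for $U\subseteq\cN$.

As in \cite{su}, new versions appear at Poisson rate $\lambda_e$, and the drone receives the current version at Poisson rate $\lambda_s$. These two processes are independent of each other and of everything above. The packet sent at time $-A_U$ left the source an independent $\mathrm{Exp}(\lambda_s)$ time $T$ earlier. Hence, the version ages $X_v$ satisfy
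\begin{align}
\max_{v\in U}X_v\sim\mathrm{Poi}\big(\lambda_e(A_U+T)\big),\qquad
\EE\Big[\max_{v\in U}X_v\Big]=\lambda_e\EE[A_U]+\frac{\lambda_e}{\lambda_s}.
\end{align}
It is therefore enough to study $A_U$, which we call the age. We use two criteria, each given by a family $\cU$ of sets. In the \emph{node criterion}, $\cU$ consists of all singletons. In the \emph{network criterion}, $\cU=\{\cN\}$, so all nodes must be fresh simultaneously.

We now define the two bottlenecks. The \emph{backward set} $S_v(a)$ consists of $v$ and all nodes from which a chain of pushes at increasing times in $[-a,0]$ leads to $v$. The \emph{mobility-limited age} is
\begin{align}\label{eq:M}
M_v=\min\{a\ge0: S_v(a)\cap V(-a)\neq\emptyset\},\qquad M_U=\max_{v\in U}M_v .
\end{align}
This is the age when all nodes in range are served continuously. Every policy has $A_U\ge M_U$. The \emph{bandwidth-limited age} is
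\begin{align}\label{eq:B}
B=\inf\Big\{\max_{U\in\cU}\EE[A_U]:\ \text{blind policies for } V\equiv\cN\Big\}.
\end{align}
We have $B>0$ because $\PP[A_U\le a]\le\lambda_d a$, and $B<\infty$ by serving all nodes periodically. Note that $M_U$ does not involve $\lambda_d$, and $B$ does not involve the mobility.

Under a blind policy, almost surely no transmission coincides with a push. In that case, $A_v$ is the least $a$ for which a node of $S_v(a)$ is served at time $-a$.

\section{General Drone Mobility}\label{sec:general}

In this section, we prove \eqref{eq:law} for an arbitrary coverage process. We first represent gossip by a random metric. Next, we bound the length of any sequence of nodes in which each node may be far from its predecessors. Finally, we let the drone serve such a sequence.

We use the first passage representation of gossip \cite{mm}. For each ordered pair with $\lambda_{ij}>0$, let $\xi_{ij}\sim\mathrm{Exp}(\lambda_{ij})$, independently. Let $D(u,v)$ be the length of a shortest directed path from $u$ to $v$ with arc lengths $\xi_{ij}$. Let $d(u,v)$ be the undirected distance with edge lengths $2\min\{\xi_{ij},\xi_{ji}\}$, which are again $\mathrm{Exp}(\lambda_{ij})$. Then, $d$ is a metric with values in $[0,\infty]$, and
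\begin{align}\label{eq:dD}
d(u,v)\le 2D(u,v).
\end{align}
The distance to a set is the minimum over its members.

For $W\subseteq\cN$, each of the following processes, indexed by $a\ge0$, is the Markov chain that starts at $W$ and adds $v\notin S$ to its current state $S$ at rate $\sum_{u\in S}\lambda_{uv}$:
\begin{itemize}
\item the set $\{v:d(v,W)\le a\}$, and likewise $\{v:D(v,W)\le a\}$;
\item the set reached by gossip within time $a$ from packets placed on $W$ at a fixed time;
\item the backward set $\bigcup_{w\in W}S_w(a)$.
\end{itemize}
This follows by revealing the nodes in the order in which they join, using memorylessness and reciprocity. Define
\begin{align}
q(v,W;t)=\PP[d(v,W)>t],\qquad \delta(W;t)=\PP\Big[\max_{v\in\cN}d(v,W)>t\Big].
\end{align}
Restarting the gossip from $W$ in each of $j$ consecutive windows of length $t$ gives
\begin{align}\label{eq:restart}
q(v,W;jt)\le q(v,W;t)^j,\qquad \delta(W;jt)\le\delta(W;t)^j,\qquad \EE[d(v,W)]\le\frac{t}{1-q(v,W;t)} .
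\end{align}

We need two classical inequalities for the independent variables $\xi_{ij}$. Harris's inequality \cite{harris} states that increasing events $H_1,\ldots,H_j$ satisfy $\PP[\bigcap_i H_i]\ge\prod_i\PP[H_i]$. The events \emph{occur disjointly} at $\xi$ if there are pairwise disjoint sets of coordinates $J_1,\ldots,J_j$ such that every configuration agreeing with $\xi$ on $J_i$ lies in $H_i$. The BK inequality \cite{bk}, in the form of \cite[Theorem~6]{agh}, states that Borel events occur disjointly with probability at most $\prod_i\PP[H_i]$.

For $0<p\le1$, call a sequence $w_1,\ldots,w_m$ \emph{$(\tau,p)$-sparse} if $q(w_i,\{w_1,\ldots,w_{i-1}\};\tau)\ge p$ for every $i$. Its nodes are necessarily distinct. The next lemma shows that a long sparse sequence obstructs every small set of senders, even when $p$ is very small.

\begin{lemma}\label{lem:packing}
Let $k\ge1$, let $w_1,\ldots,w_{2k}$ be $(4t,p)$-sparse, and let $P\subseteq\cN$ have $|P|\le k$. Then,
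\begin{align}
\frac1{2k}\sum_{i=1}^{2k}q(w_i,P;t)&\ge\frac{p^2}{4},\label{eq:pack1}\\
\sum_{j\ge1}\delta(P;t)^j&\ge\frac{kp^3}{2}.\label{eq:pack2}
\end{align}
\end{lemma}

\begin{Proof}
Define
\begin{align}
E_i=\{d(w_i,w_l)>4t\text{ for all }l<i\},\qquad G_i=\{D(w_i,P)>t\},\qquad K_i=\{x:D(w_i,x)\le t\}.
\end{align}
The events $E_i$ and $G_i$ are increasing. We have $\PP[E_i]\ge p$ and $g_i:=\PP[G_i]=q(w_i,P;t)$.

We make two observations. First, on $E_i$, the set $K_i$ is disjoint from $K_l$ for all $l<i$, since a common node would give $d(w_i,w_l)\le4t$ by \eqref{eq:dD}. Second, the values $\xi_{xy}$ with $x\in K_i$ determine $K_i$. Indeed, shortest paths from $w_i$ to nodes of $K_i$ stay in $K_i$, and any path from $w_i$ uses only these arcs up to its first exit from $K_i$, where its length already exceeds $t$. Thus, these coordinates certify $G_i=\{K_i\cap P=\emptyset\}$ whenever it occurs. Disjoint sets $K_i$ give disjoint sets of coordinates.

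On $\bigcap_iE_i$, all $2k$ sets $K_i$ are disjoint, so at most $k$ of them meet $P$. Hence, some $k$ of the events $G_i$ occur disjointly. Let $\bar g$ be the average of the $g_i$. The Harris and BK inequalities, followed by Maclaurin's inequality, give
\begin{align}
p^{2k}\le\PP\Big[\bigcap_iE_i\Big]\le\sum_{|I|=k}\ \prod_{i\in I}g_i\le\binom{2k}{k}\bar g^{\,k}\le(4\bar g)^k .
\end{align}
This proves \eqref{eq:pack1}.

Next, let $L$ be the number of indices $i$ for which $E_i\cap G_i$ occurs. By Harris's inequality and \eqref{eq:pack1}, $\EE[L]\ge p\sum_ig_i\ge kp^3/2$. The sets $K_i$ of these $L$ indices are disjoint. Each certifies the event $H=\{\max_vD(v,P)>t\}$, whose probability is $\delta(P;t)$. Applying the BK inequality to $j$ copies of $H$ gives $\PP[L\ge j]\le\delta(P;t)^j$. Summing over $j$ proves \eqref{eq:pack2}.
\end{Proof}

We now describe the transmission rule, which has parameters $t$ and $p$.

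\medskip\noindent\textbf{Greedy rule:} Divide time into half-open slots $[s,s+4t)$ with a uniformly random offset. Examine each node at the first instant of the slot at which it is in range, breaking ties by index. Serve the examined node $w$ if and only if $q(w,W;4t)\ge p$, where $W$ is the set of nodes already served in this slot.
\medskip

The rule is blind. It uses the link rates, but neither the future of the trajectory nor its law.

\begin{theorem}\label{thm:general}
Consider a reciprocal network, either criterion $\cU$, and $0<\epsilon\le1/64$. Suppose that, for $V\equiv\cN$, some blind policy has $\PP[A_U>t]\le\epsilon$ for all $U\in\cU$. Put $k=\lfloor2\lambda_dt\rfloor$. Let $p=\epsilon^{1/4}$ for the node criterion, and $p=(\epsilon/k)^{1/6}$ for the network criterion. Then, under every coverage process, the greedy rule has rate at most $\lambda_d$ and satisfies
\begin{align}\label{eq:tail}
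\PP[A_U>a+34jt]\le\PP[M_U>a]+\epsilon^j
\end{align}
for all $U\in\cU$, all $a\ge0$ and all integers $j\ge1$.
\end{theorem}

\begin{Proof}
We first bound the rate. Let $P$ be the set of nodes served during $[-t,0]$ by the policy in the hypothesis. It is independent of the clocks, and $\EE[|P|]\le\lambda_dt$. A node of age at most $t$ would also be reached by packets placed on $P$ at time $-t$. Hence, $\EE[q(v,P;t)]\le\epsilon$ for all $v$ in the node criterion, and $\EE[\delta(P;t)]\le\epsilon$ in the network criterion. By Markov's inequality, $\PP[|P|\le k]>1/2$. Conditioned on $|P|\le k$, these expectations are therefore less than $2\epsilon$. In particular, $k\ge1$.

Suppose that a $(4t,p)$-sparse sequence of length $2k$ exists. In the node criterion, averaging \eqref{eq:pack1} over the conditional law of $P$ gives $2\epsilon>\sqrt\epsilon/4$, which contradicts $\epsilon\le1/64$. In the network criterion, there is a deterministic set $P_0$ with
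\begin{align}\label{eq:P0}
|P_0|\le k,\qquad\delta(P_0;t)<2\epsilon .
\end{align}
For this set, the left side of \eqref{eq:pack2} is less than $4\epsilon$, whereas the right side is $\sqrt{k\epsilon}/2\ge4\epsilon$. This is again a contradiction.

The nodes served in a slot form a $(4t,p)$-sparse sequence. Hence, there are fewer than $2k\le4t\lambda_d$ of them, which proves the rate bound.

We next bound the age. Let $W(s)$ be the set of nodes served in the slot containing $s$, up to and including time $s$. By construction,
\begin{align}\label{eq:net}
q(w,W(s);4t)<p\qquad\text{for all }s\text{ and all }w\in V(s).
\end{align}
Fix an integer $i\ge1$ and put $b=4it$. Define $\widetilde M_v$ as in \eqref{eq:M}, but for the delayed coverage process $s\mapsto V(s-b)$. Since $V$ is stationary and independent of the clocks, the vectors $(\widetilde M_v)_v$ and $(M_v)_v$ have the same law.

Condition on $V$ and the offset, which fixes all transmissions. Then, $\widetilde M_v$ is a stopping time for the clocks read backward from time $0$. If it is finite, let $w$ be the first node, in index order, of $S_v(\widetilde M_v)\cap V(-\widetilde M_v-b)$. The clocks before time $-\widetilde M_v$ are fresh. By \eqref{eq:net} and \eqref{eq:restart}, the backward set of $w$, grown from that time for a further duration $b$, meets $W(-\widetilde M_v-b)$ except with probability at most $p^i$. A node in this intersection belongs to $S_v(\widetilde M_v+b)$, and it was served during $[-\widetilde M_v-b-4t,-\widetilde M_v-b]$. Therefore,
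\begin{align}\label{eq:couple}
\PP\big[A_v>\widetilde M_v+4(i+1)t\big]\le p^i .
\end{align}
In the node criterion, taking $i=4j$ proves \eqref{eq:tail}, since $16j+4\le34j$.

In the network criterion, we take $i=7j$ and apply \eqref{eq:couple} only to the nodes of $P_0$. Except with probability
\begin{align}
k(\epsilon/k)^{7j/6}\le\epsilon^{j}\epsilon^{j/6}\le\epsilon^j/2,
\end{align}
all of them have age at most $\max_v\widetilde M_v+(28j+4)t$ at time $0$. By \eqref{eq:P0} and \eqref{eq:restart}, gossip from $P_0$ reaches every node during $(0,2jt]$, except with probability at most $(2\epsilon)^{2j}\le\epsilon^j/2$. Outside these two events, every node has age at most $\max_v\widetilde M_v+(30j+4)t$ at time $2jt$. By stationarity, the largest age at that time has the law of $A_\cN$, and \eqref{eq:tail} follows.
\end{Proof}

Theorem~\ref{thm:general} has an immediate converse. If a blind policy achieves age $y$ with failure probability $\epsilon$ under $V$, then $\PP[M_U>y]\le\epsilon$, and the hypothesis of the theorem holds with $t=y$. By the theorem, these two necessary conditions suffice for age $35y$ with failure probability $2\epsilon$. We now pass to means.

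\begin{corollary}\label{cor:mean}
For every reciprocal network, every coverage process and either criterion, there is a blind policy with
\begin{align}\label{eq:mean}
\sqrt{\EE[A_U]}\le\sqrt{\EE[M_U]}+48\sqrt B\qquad\text{for all }U\in\cU .
\end{align}
Consequently, the infimum of $\max_{U\in\cU}\EE[A_U]$ over blind policies satisfies \eqref{eq:law} with $M=\max_{U\in\cU}\EE[M_U]$.
\end{corollary}

\begin{Proof}
By \eqref{eq:B} and Markov's inequality, Theorem~\ref{thm:general} applies with $\epsilon=1/64$ and $t=65B$. For $0<\theta<1$ and $y\ge0$, it gives
\begin{align}
\PP[A_U>y]\le\PP[M_U>(1-\theta)y]+64^{-\lfloor\theta y/(34t)\rfloor}.
\end{align}
We integrate over $y$ and use $34\cdot65\cdot64/63<48^2$ to obtain $\EE[A_U]\le\EE[M_U]/(1-\theta)+48^2B/\theta$. Now, \eqref{eq:mean} follows from
\begin{align}\label{eq:theta}
\inf_{0<\theta<1}\Big(\frac{\alpha}{1-\theta}+\frac{\beta}{\theta}\Big)=\big(\sqrt\alpha+\sqrt\beta\big)^2 .
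\end{align}
The lower bound in \eqref{eq:law} holds because $A_U\ge M_U$, and because a blind policy for $V$ is also a blind policy for $V\equiv\cN$.
\end{Proof}

\section{Markovian Drone Mobility}\label{sec:markov}

The greedy rule remembers its transmissions, whereas the drone of \cite{su} transmits as a Poisson process. In this section, we show that memory is unnecessary for the mean age of each node when the mobility is Markov. We also compare with a stronger benchmark,
\begin{align}
B_*=\inf\Big\{\max_{v}\EE[A_v]:\ \text{all policies for }V\equiv\cN\Big\},
\end{align}
in which the policy may observe the gossip. We first extract a small set of centers from such a policy. The proof uses greedy selection by marginal gain, as in influence maximization \cite{kkt}.

\begin{lemma}\label{lem:centers}
There is a nonempty set $W\subseteq\cN$ with
\begin{align}\label{eq:centers}
\frac{|W|}{\lambda_d}+2\max_{v}\EE[d(v,W)]\le128B_* .
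\end{align}
\end{lemma}

\begin{Proof}
Fix $\beta>B_*$ and a policy with $\EE[A_v]\le\beta$ for all $v$. Put $t=4\beta$, so that $\PP[A_v\le t]\ge3/4$. Let $W=\{w_1,\ldots,w_m\}$ come from a $(2t,3/4)$-sparse sequence that cannot be extended. Then, $q(v,W;2t)<3/4$ for every $v$, and \eqref{eq:restart} gives $\EE[d(v,W)]\le8t=32\beta$. It remains to bound $m$.

Let $F_s(P)$ be the set reached by time $0$ from packets placed on $P$ at time $-s$. Define
\begin{align}
\phi_s(P)=\EE\big[|F_s(P)\cap W|\big],\qquad\Phi(P)=\int_0^t\phi_s(P)\,ds\in[0,mt].
\end{align}
Starting from $P=\emptyset$, add a node to $P$ as long as some node raises $\Phi$ by more than $m/(4\lambda_d)$. This ends with $|P|\le4\lambda_dt$.

If $A_w\le t$ and $w\notin F_t(P)$, then $w\in F_s(P\cup\{u\})\setminus F_s(P)$ for some transmission $(-s,u)$ with $0\le s\le t$. Transmission times are stopping times, so the clocks after each of them are fresh. By stationarity, node $u$ is served with a constant mean intensity $\nu_u$, and $\sum_u\nu_u\le\lambda_d$. Summing over $w\in W$ and taking expectations gives
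\begin{align}
\frac{3m}4\le\phi_t(P)+\sum_u\nu_u\big(\Phi(P\cup\{u\})-\Phi(P)\big)\le\phi_t(P)+\frac m4 .
\end{align}
Thus, the expected number of nodes $w\in W$ with $d(w,P)>t$ is at most $m/2$.

In any realization of $d$, the nodes $w_i$ with $d(w_i,\{w_1,\ldots,w_{i-1}\})>2t$ are pairwise more than $2t$ apart. Hence, at most $|P|$ of them lie within distance $t$ of $P$. Their expected number is at least $3m/4$, so $3m/4\le|P|+m/2$. This gives $m\le64\lambda_d\beta$, and the left side of \eqref{eq:centers} is at most $128\beta$. Since there are finitely many sets $W$, we may let $\beta\downarrow B_*$.
\end{Proof}

Serving all of $W$ every $|W|/\lambda_d$ time units, with a random offset, gives $\EE[A_v]\le\EE[d(v,W)]+|W|/\lambda_d$. Hence, $B_*\le B\le128B_*$ in the node criterion. By Corollary~\ref{cor:mean}, for every coverage process, the optimum of $\max_v\EE[A_v]$ over \emph{all} policies is therefore within absolute constants of $\max_v\EE[M_v]+B_*$.

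Now let $Z(t)$ be a stationary, finite, irreducible continuous-time Markov chain with stationary row vector $\bm\pi$. It need not be reversible. In state $z$, the nodes of a set $C(z)$ are in range, and these sets are not all empty. At a jump, we count both ranges in $V(t)$. The state may include a heading or the positions of several drones.

A \emph{memoryless policy} serves each $w\in C(z)$ at Poisson rate $r(z,w)$ while the chain is in state $z$, where
\begin{align}
\sum_z\sum_{w\in C(z)}\pi_z\,r(z,w)=\lambda_d .
\end{align}
We set $r(z,w)=0$ for $w\notin C(z)$. The weights $x(z,w)=\pi_zr(z,w)/\lambda_d$ identify the memoryless policies with the probability simplex on the pairs $(z,w)$ with $w\in C(z)$.

The drone may pass a node without serving it. We measure the time needed to make up for such a miss. For a pair $(z,w)$, start the time-reversed chain $Z^*$ at $z$, generate transmissions along it at rates $r$, and take an independent copy of $d$. Let $\rho_{z,w}$ be the least $b$ such that some node $w'$ with $d(w,w')\le b$ is served by time $b$. Thus,
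\begin{align}\label{eq:rho}
\PP[\rho_{z,w}>b]=\EE_z\bigg[\exp\bigg(-\int_0^b\sum_{w':\,d(w,w')\le b}r(Z^*(s),w')\,ds\bigg)\bigg].
\end{align}

\begin{lemma}\label{lem:repair}
There is a memoryless policy with $\EE[\rho_{z,w}]\le128B_*$ for every state $z$ and every $w\in C(z)$.
\end{lemma}

\begin{Proof}
We first show that every memoryless policy satisfies the bound on average, i.e.,
\begin{align}\label{eq:avg}
\sum_{(z,w):\,x(z,w)>0}x(z,w)\,\EE[\rho_{z,w}]\le128B_* .
\end{align}
Take $W$ from Lemma~\ref{lem:centers} and condition on $d$. Color each node by a nearest member of $W$. Draw $(z,w)$ from $x$, and start $Z^*$ at $z$. Let $\sigma$ be the time of the first transmission to a node with the color of $w$, and let $w'$ be that node. Then,
\begin{align}\label{eq:rhobound}
\rho_{z,w}\le\sigma+d(w,W)+d(w',W).
\end{align}

Fix a color $c$. Let $r_c(z)$ be the total rate to nodes of this color in state $z$, and suppose that $r_c$ is not identically zero. Let $\bm R=\mathrm{diag}(r_c)$, and let $\bm Q^*$ be the generator of $Z^*$. By irreducibility, $\bm G=(\bm R-\bm Q^*)^{-1}$ exists. Its entry $G(z,z')$ is the mean time spent in $z'$, starting from $z$, before the first transmission of color $c$. Since $\bm\pi\bm Q^*=\bm0$, we have $\bm\pi\bm R\bm G=\bm\pi$, i.e.,
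\begin{align}\label{eq:kac}
\sum_z\pi_z\,r_c(z)\,G(z,z')=\pi_{z'} .
\end{align}
Summing \eqref{eq:kac} over $z'$ shows that color $c$ contributes exactly $1/\lambda_d$ to $\EE[\sigma\mid d]$. Hence, $\EE[\sigma\mid d]\le|W|/\lambda_d$. Multiplying \eqref{eq:kac} by $r(z',u)/\lambda_d$, for a node $u$ of color $c$, shows that the transmission at time $\sigma$ is made in state $z'$ to node $u$ with probability $x(z',u)$. Thus, given $d$, both $w$ and $w'$ are distributed as the node marginal of $x$, which does not depend on $d$. Taking expectations in \eqref{eq:rhobound} and using \eqref{eq:centers} proves \eqref{eq:avg}.

We now make the bound hold for all pairs at once. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} concerns closed subsets $\mathcal F_\kappa$ of a probability simplex, one for each coordinate $\kappa$. It states that they have a common point if every $x$ lies in some $\mathcal F_\kappa$ with $x(\kappa)>0$.

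Let $\mathcal F_{z,w}$ be the set of $x$ for which $\EE[\rho_{z,w}]\le128B_*$. The right side of \eqref{eq:rho} is continuous in $x$. By Fatou's lemma, its integral over $b$ is lower semicontinuous, so $\mathcal F_{z,w}$ is closed. The covering condition follows from \eqref{eq:avg}. Any common point is the required policy.
\end{Proof}

\begin{theorem}\label{thm:markov}
For every reciprocal network and every finite irreducible mobility chain, there is a memoryless policy such that, for every node $v$ and all $a\ge0$, $b>0$,
\begin{align}
\PP[A_v>a+b]&\le\PP[M_v>a]+\frac{256B_*}{b},\label{eq:mtail}\\
\sqrt{\EE[A_v]}&\le\sqrt{\EE[M_v]}+16\sqrt{B_*}.\label{eq:mmean}
\end{align}
In particular, this policy minimizes $\max_v\EE[A_v]$ over all policies to within the factor $17^2$.
\end{theorem}

\begin{Proof}
Take the policy of Lemma~\ref{lem:repair} and fix $b>0$. Read the clocks backward from time $0$, and read the drone and its transmissions backward from time $-b$. Let $Z^*(a)$ be the right-continuous version of $Z(-b-a)$. Let $\widetilde M_v$ be the first $a$ at which $S_v(a)$ meets $C(Z^*(a))$. If it is finite, let $z=Z^*(\widetilde M_v)$, and let $w$ be the first node of this intersection. By stationarity and independence, $\widetilde M_v$ has the law of $M_v$. Likewise, the probability $\eta_v(z,w)$ of stopping at the pair $(z,w)$ does not depend on $b$.

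We apply the strong Markov property at $\widetilde M_v$. Grow the backward set of $w$ for a further duration $b$, and run $Z^*$ for a further duration $b$. With conditional probability $\PP[\rho_{z,w}\le b]$, this run contains a transmission to a node of that set. The node belongs to $S_v(\widetilde M_v+b)$, and it is served during $[-\widetilde M_v-2b,-\widetilde M_v-b]$. In this case, $A_v\le\widetilde M_v+2b$. Hence,
\begin{align}\label{eq:psi}
\PP[A_v>a+2b]\le\PP[M_v>a]+\psi_v(b),\qquad\psi_v(b)=\sum_{z,w}\eta_v(z,w)\,\PP[\rho_{z,w}>b].
\end{align}
The function $\psi_v$ is nonincreasing, and its integral is at most $128B_*$ by Lemma~\ref{lem:repair}. Thus, $\psi_v(b)\le128B_*/b$, which proves \eqref{eq:mtail}.

Next, set $a=(1-\theta)y$ and $b=\theta y/2$ in \eqref{eq:psi} and integrate over $y$. This gives $\EE[A_v]\le\EE[M_v]/(1-\theta)+256B_*/\theta$, and \eqref{eq:theta} proves \eqref{eq:mmean}. Finally, every policy has $\max_v\EE[A_v]\ge\max\{\max_v\EE[M_v],B_*\}$.
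\end{Proof}

We now return to the drone of \cite{su}. The nodes are partitioned into $f=f(n)$ equal cells, and $Z(t)$ is the cell of the drone. The \emph{constant-rate drone} transmits at Poisson rate $\lambda_d$, each time to a uniformly chosen node of its cell. We call the system \emph{node-transitive} if a transitive group of permutations of $\cN$ maps cells to cells and preserves both the gossip rates and the mobility rates. Let $Y_v$ be the age of $v$ in the classical model without a drone \cite{yates}, where each node is served at Poisson rate $\lambda_d/n$.

\begin{theorem}\label{thm:transitive}
In every reciprocal node-transitive system with irreducible Markov mobility, the constant-rate drone satisfies
\begin{align}\label{eq:transitive}
\max\{\EE[M_v],\EE[Y_v]\}\le\EE[A_v]\le\Big(\sqrt{\EE[M_v]}+16\sqrt{\EE[Y_v]}\Big)^2 .
\end{align}
Moreover, $A_v$ stochastically dominates both $M_v$ and $Y_v$, and \eqref{eq:mtail} holds with $\EE[Y_v]$ in place of $B_*$.
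\end{theorem}

\begin{Proof}
For any memoryless policy,
\begin{align}\label{eq:cox}
\PP[A_v>y]=\EE\bigg[\exp\bigg(-\int_0^y\sum_{w\in S_v(s)}r(Z(-s),w)\,ds\bigg)\bigg].
\end{align}
This is convex in $r$, and so is $\EE[A_v]$. By transitivity, $\bm\pi$ is uniform and the law of $M_v$ does not depend on $v$. Hence, every image under the group of the policy in Theorem~\ref{thm:markov} satisfies \eqref{eq:mtail} and \eqref{eq:mmean}. By convexity, so does the average of these images.

Each node lies in exactly one cell, so the group is transitive on the pairs $(z,w)$ with $w\in C(z)$. The average policy is therefore $r(z,w)=\lambda_df/n$, which is the constant-rate drone. Since $B_*\le\EE[Y_v]$, the upper bounds follow.

For the lower bounds, we already know that $A_v\ge M_v$. Further, $\EE[r(Z(-s),w)]=\lambda_d/n$ for all $s$ and $w$. Conditioning on $S_v$ in \eqref{eq:cox} and applying Jensen's inequality gives $\PP[A_v>y]\ge\PP[Y_v>y]$.
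\end{Proof}

In summary, in the setting of Theorem~\ref{thm:transitive}, there are two regimes.

\noindent\textbf{Regime 1 ($\EE[M_v]=O(\EE[Y_v])$):} Bandwidth is the bottleneck, and $\EE[A_v]=\Theta(\EE[Y_v])$. Known scaling laws for the classical model apply to the drone.

\noindent\textbf{Regime 2 ($\EE[M_v]=\omega(\EE[Y_v])$):} Mobility is the bottleneck, and $\EE[A_v]=(1+o(1))\EE[M_v]$. Even unlimited dissemination would not change the leading term.

\section{Remarks}\label{sec:remarks}

\begin{remark}
Trajectory design and scheduling separate. Consider any class of coverage processes, defined for instance by a speed limit, a fleet size or no-fly zones. Since $B$ is the same throughout the class, one may choose the trajectory to minimize $M$, ignoring bandwidth, and then apply the greedy rule. By Corollary~\ref{cor:mean}, the result is within an absolute constant of the best pair of a coverage process and a blind policy. For the node criterion, Lemma~\ref{lem:centers} extends this to all policies. We make no such claim for the network criterion, and we have not optimized the constants.
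\end{remark}

\begin{remark}
Let each node gossip at a fixed total rate. In the fully-connected setting of \cite{su} with $f\ge2$, we have $\EE[M_v]=(f-1)^2/(f\lambda_m)$. For $\lambda_d=O(f)$, we also have $\EE[Y_v]=\Theta(f/\lambda_d+\log(n/f))$. Thus, \eqref{eq:transitive} recovers their scaling $f/\lambda_m+f/\lambda_d+\log(n/f)$ in expectation.

With links between cells, the regimes need not meet at $\lambda_m=\lambda_d$. Take a bidirectional ring with one node per cell, a drone performing a simple random walk at rate $\lambda_m$, and $1/n\le\lambda_d\le n$. The backward set is an arc that grows at constant speed, so $\EE[Y_v]=\Theta(\sqrt{n/\lambda_d})$. Either the arc or the walk must cover a distance of order $n$ before they meet, with probability bounded away from zero. This gives $\EE[M_v]=\Theta(\min\{n,n^2/\lambda_m\})$, and hence
\begin{align}
\EE[A_v]=\Theta\Big(\min\Big\{n,\frac{n^2}{\lambda_m}\Big\}+\sqrt{\frac n{\lambda_d}}\Big).
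\end{align}
For $\lambda_d=1$, the classical $\sqrt n$ scaling holds exactly when $\lambda_m=\Omega(n^{3/2})$.
\end{remark}

\begin{remark}\label{rem:directed}
Reciprocity cannot be dropped. Take a star with $K=n-1$ leaves. The hub pushes to each leaf at rate $1$, and each leaf pushes to the hub at rate $1/K$. Let $\lambda_d=1$, and let exactly the leaves be in range at all times. Then, $\max_v\EE[M_v]=1$. With all nodes in range, serving the hub at Poisson rate $1$ gives $B\le2$ in the node criterion. However, a transmission to a leaf at time $-s$ reaches the hub by time $0$ with probability at most $s/K$. Hence, every policy has $\PP[A_{\rm hub}\le y]\le y^2/(2K)$, and so $\EE[A_{\rm hub}]\ge\sqrt K/2$.
\end{remark}

\begin{remark}
The bounds \eqref{eq:mean} and \eqref{eq:mmean} hold node by node, so they can be averaged over the nodes. However, the bandwidth term cannot be replaced by the optimal network-average age. Join a hub to $K$ outer nodes by reciprocal links of rate $1/K$, and to $K^2$ inner nodes by reciprocal links of rate $1$. Let $\lambda_d=1$, and let exactly the outer nodes be in range. Then, $\EE[M_v]\le2$ for all $v$. Serving the hub would give a network-average age of at most $3$. Yet, as in Remark~\ref{rem:directed}, every policy leaves the hub and all inner nodes with mean age at least $\sqrt K/2=\Omega(n^{1/4})$.
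\end{remark}

\begin{remark}
Without transitivity, the rates in Theorem~\ref{thm:markov} must be allowed to vary, even when $\bm\pi$ is uniform. Take one node per cell and $n\ge4$ even. Split the nodes into two equal cliques with link rate $\gamma$ and no links between them. Form two regions from the cliques by exchanging one node of each. The drone jumps at rate $\gamma$ between any two cells of a region, and at rate $1/\gamma$ between any two cells of different regions.

As $\gamma\to\infty$, we have $\EE[M_v]\to0$ and $\EE[Y_v]\to2/\lambda_d$. With probability $1/2$, however, the drone is in the region that contains only one node of the clique of $v$. There, the constant-rate drone serves that clique at rate $2\lambda_d/n$. Hence, $\liminf_{\gamma\to\infty}\EE[A_v]\ge n/(4\lambda_d)$. In this example, the state-dependent rates of Theorem~\ref{thm:markov} reduce the age by a factor of order $n$.
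\end{remark}

\begin{thebibliography}{99}

\bibitem{kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE INFOCOM}, 2012.

\bibitem{yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021.

\bibitem{tripathi} V.~Tripathi, R.~Talak, and E.~Modiano. Age optimal information gathering and dissemination on graphs. \emph{IEEE Trans. Mobile Comput.}, 22(1):54--68, 2023.

\bibitem{gao} X.~Gao, M.~Moltafet, and H.~R. Sadjadpour. Timely ground-station status delivery via UAV-assisted data collection and hierarchical RL. arXiv:2611.03884, 2026.

\bibitem{buyukates} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 3(1):85--97, 2022.

\bibitem{mobility} A.~Srivastava and S.~Ulukus. Mobility in age-based gossip networks. arXiv:2409.18094, 2024.

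\bibitem{hasan} I.~Hasan and A.~Arafa. Version age of information with contact mobility in gossip networks. arXiv:2509.15184, 2025.

\bibitem{mitra} P.~Mitra and S.~Ulukus. A learning based scheme for fair timeliness in sparse gossip networks. arXiv:2310.01396, 2023.

\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

\bibitem{mm} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

\bibitem{su} A.~Srivastava and S.~Ulukus. Age of gossip with cellular drone mobility. arXiv:2601.05983, 2026.

\bibitem{hs} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{J. ACM}, 33(3):533--550, 1986.

\bibitem{uncertain} M.~Ceccarello, C.~Fantozzi, A.~Pietracaprina, G.~Pucci, and F.~Vandin. Clustering uncertain graphs. arXiv:1612.06675, 2016.

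\bibitem{kac} M.~Kac. On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53:1002--1010, 1947.

\bibitem{pushpull} A.~Srivastava, T.~J. Maranzatto, and S.~Ulukus. Age of gossip with the push-pull protocol. arXiv:2409.20490, 2024.

\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{bk} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.}, 22(3):556--569, 1985.

\bibitem{agh} R.~Arratia, S.~Garibaldi, and A.~W. Hales. The van den Berg--Kesten--Reimer operator and inequality for infinite spaces. arXiv:1508.05337, 2015.

\bibitem{kkt} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{ACM KDD}, 2003.

\bibitem{kkm} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.}, 14:132--137, 1929.

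\end{thebibliography}

\end{document}
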